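\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace,times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\NMPC}{\textsc{NoticeMPC}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{\bf Advance Notice Replaces Exploration: Minimax Regret for\\ Context-Aware Control of Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
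\maketitle

\begin{abstract}
Context-aware Model Predictive Control (MPC) tunes a language module on the realized disturbances. When the plant is unknown these cannot be recovered, and an instruction moves both the input and the disturbance, so their effects are confounded. We determine the minimax regret of learning the plant and the module together over $T$ steps. The plant is linear and lies in a known compact set of controllable pairs $(A,B)$, and the cost is positive definite quadratic. The disturbances are bounded and oblivious to the controller, but need not be stochastic. The benchmark knows the plant and uses the best of $N$ arbitrary predictors, none of which need be correct. We first prove expected regret $O(\log N+\sqrt T)$. Suppose next that instructions are i.i.d., arrive with probability $p$ per step, and precede the disturbances they affect by at least $h$ steps. If $h$ is known to exceed the controllability index, the regret against predictors that react to new instructions in every input direction falls to $O(\log N+p^{-1}\log(1+p\sqrt T))$. This is logarithmic in $T$ for fixed $p$. Lower bounds near every controllable plant with invertible $A$ and full-column-rank $B$ show that both rates, and the threshold on $h$, are sharp. For affine predictors we also give an efficient variant.
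\end{abstract}

\section{Introduction}

Operators often know things about the near future that a controller does not. The \textsc{InstructMPC} framework of Wu, Ai and Li~\cite{wu} lets them say so in natural language. A Language-to-Distribution (L2D) module turns their instructions into disturbance forecasts for MPC, and is fine-tuned as the disturbances are revealed. For a known linear plant and a module that is affine in its parameters, the regret is $O(\sqrt{T\log T})$.

This loop depends on knowing the plant. The training signal is $w_t=x_{t+1}-Ax_t-Bu_t$, and the training loss is built from the Riccati solution. Without $(A,B)$, the evidence is ambiguous. Suppose that a crowded event is announced, the controller cools the room, and the room ends up warmer than predicted. Either the announcement meant more heat than the module thought, or the chiller is weaker than the model says. Random probing separates these explanations, but it costs order $\sqrt T$, even for the linear quadratic regulator (LQR) without context~\cite{naive,cassel}. We therefore ask:
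``\textit{When can a controller learn both its plant and the meaning of its instructions without paying for exploration?}''

The answer depends on how early the instructions come. Between an announcement and the event it concerns, the announcement reaches the state only through the controller's reaction. That interval is a randomized experiment on the plant, and a good controller performs it anyway. We show that this experiment removes the $\sqrt T$ cost exactly when the interval is longer than the controllability index.

\paragraph{Context-aware and online control}
The analysis in~\cite{wu} rests on the theory of LQR with predictions~\cite{power,delayed}, and LiFT-MPC~\cite{lift} carries the approach over to cost previews. For a known plant, Foster and Simchowitz~\cite{foster} obtain $O(\log^3T)$ regret against linear controllers under adversarial disturbances. We use their observation that the excess cost of an input can be written without reference to the benchmark's state. Xu~\cite{xu} competes with general classes of causal policies. For an unknown plant with adversarial disturbances and strongly convex costs, Simchowitz~\cite{simchowitz} proves $\tilde O(\sqrt T)$ regret against linear policies. The idea of absorbing model error in a negative quadratic term comes from~\cite{improper,simchowitz}.

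\paragraph{Logarithmic regret for unknown systems}
Under stochastic noise, polylogarithmic regret is possible when part of the plant is known~\cite{cassel} and in degenerate problems~\cite{vignola}. Liu~\cite{liu} locates the boundary between logarithmic and square-root regret in structured adaptive LQR. Closest in spirit is the work of Lale et al.~\cite{lale}, who obtain polylogarithmic regret in partially observed Gaussian systems against persistently exciting linear controllers. Random contexts also give free exploration in well-specified linear bandits~\cite{bastani}. External signals are classical instruments in closed-loop identification~\cite{gilson}, and centered random actions remove confounding in semiparametric bandits~\cite{semi}. To our knowledge, no earlier result gives logarithmic regret when both $A$ and $B$ are unknown, the disturbances are non-stochastic, and the predictor class is arbitrary.

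Our contributions are an algorithm and a matching impossibility result.
\begin{enumerate}
\item \textbf{The \NMPC framework.} For controllable plants and oblivious disturbances, \NMPC has regret $O(\log N+\sqrt T)$, so the size of the predictor class adds to the cost of exploration and does not multiply it. With i.i.d.\ instructions and enough notice, its regret against responsive predictors (Definition~\ref{def:resp}) is $O(\log N+p^{-1}\log(1+p\sqrt T))$; see Theorem~\ref{thm:upper}. We do not assume that the learner's own inputs are exciting. Either the learner reacts to instructions enough to identify the plant, or it gains enough on the benchmark to pay for probing.
\item \textbf{Matching lower bounds.} Near every controllable plant with invertible $A$ and full-column-rank $B$, the second rate is optimal jointly in $N$, $p$ and $T$. With one step less of notice, the regret is $\Omega(\sqrt T)$, even against responsive predictors and with an instruction at every step (Theorem~\ref{thm:lower}).
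\end{enumerate}

\section{Preliminaries and Problem Formulation}\label{sec:problem}

Let $T\ge2$ and $[T]\coloneqq\{0,\dots,T-1\}$. Norms are Euclidean for vectors and Frobenius for matrices, and $\|v\|_\Sigma^2\coloneqq v^\top\Sigma v$. The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad \|w_t\|\le W,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. Write $M\coloneqq[A\ B]$ and $z_t\coloneqq(x_t,u_t)$. The controller observes the states, but neither $M$ nor the disturbances.

\begin{assumption}\label{asp:plant}
$M$ belongs to a known compact set $\cM$ of controllable pairs.
\end{assumption}

The controllability index of $M$ is the least $j$ for which $[B\ AB\ \cdots\ A^{j-1}B]$ has rank $n$. Let $\nu$ be its maximum over $\cM$. No stabilizing controller is given. For known $Q,R\succ0$, the cost is
\[
J\coloneqq\sum_{t\in[T]}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T,
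\]
where $P$ is the stabilizing solution of $P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$. Define
\[
\Sigma\coloneqq R+B^\top PB,\quad K\coloneqq\Sigma^{-1}B^\top PA,\quad F\coloneqq A-BK,\quad L_j\coloneqq\Sigma^{-1}B^\top(F^\top)^jP.
\]
Then
\begin{equation}\label{eq:dare}
P=Q+F^\top PA,\qquad RK=B^\top PF,\qquad F^\top PF\preceq P-Q.
\end{equation}
We write $K(M')$, $L_j(M')$ and so on for these matrices at another plant $M'$. They are smooth in $M'$ by the implicit function theorem, since $X\mapsto X-F^\top XF$ is invertible. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(\cM,Q,R,W)$ and may change from line to line.

\subsection{Model Predictive Control}

Before acting at time $t$, the controller receives an \emph{instruction} $c_t\in\mathcal C$ and other context $o_t$, such as a calendar or a weather report. The symbol $\varnothing\in\mathcal C$ means that no instruction was given. A \emph{predictor} $g$ is any measurable map from histories $(o_{0:t},c_{0:t})$ to forecasts $(\hat w_{t+j|t})_{j\ge0}$ of norm at most $W$. MPC with the true plant and these forecasts applies~\cite{power}
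\begin{equation}\label{eq:mpc}
u_t=-Kx_t+v_t^g,\qquad v_t^g\coloneqq-\sum_{j\ge0}L_j\hat w_{t+j|t}.
\end{equation}
Let $J^g$ be its cost. A prediction horizon $k$ corresponds to $\hat w_{t+j|t}=0$ for $j\ge k$.

Let $J^\star$ be the offline optimal cost. Every input sequence satisfies the known identity~\cite{delayed,foster}
\begin{equation}\label{eq:identity}
J-J^\star=\sum_{t\in[T]}\|u_t+Kx_t-q_t\|_\Sigma^2,\qquad q_t\coloneqq-\sum_{s=t}^{T-1}L_{s-t}w_s .
\end{equation}
It follows by completing the square backward in time, because the optimal cost-to-go is $x^\top Px+2x^\top\sum_{s=t}^{T-1}(F^\top)^{s-t+1}Pw_s$ plus a constant. By~\eqref{eq:identity}, cutting the forecasts off at time $T$, as in~\cite{wu}, changes $J^g$ by at most $C$.

\subsection{Contextual MPC with Advance Notice}

\begin{assumption}[Frequency $p$ and notice $h\ge0$]\label{asp:env}
The instructions are i.i.d.\ from an unknown law, and $\Prob(c_t\ne\varnothing)=p$. There is a random element $\omega$ such that $o_t$ is a function of $(\omega,c_{0:t-1})$ and $w_t$ is a function of $(\omega,c_{0:t-h})$. The element $\omega$, the instructions and the controller's coins are independent.
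\end{assumption}

These functions are unknown and may change arbitrarily with $t$. Fixed sequences of contexts and disturbances, as in~\cite{wu}, are the case $p=0$. Let $\cF_t$ be generated by $\omega$ and by the instructions and coins before time $t$. We write $\E_t$ and $\Cov_t$ for conditioning on $\cF_t$. Note that $x_t$, $o_t$ and $w_{0:t+h-1}$ are $\cF_t$-measurable.

\begin{assumption}\label{asp:class}
The predictor class $\cG$ has a known cover of $N$ predictors: for each $g\in\cG$, some member of the cover has all its forecasts within $1/T$ of those of $g$.
\end{assumption}

This holds for any $N$ predictors. A network that is Lipschitz in $d$ bounded parameters has $\log N=O(d\log T)$, with no need for convexity. For $\cG'\subseteq\cG$, the regret is\footnote{Our proofs bound the bracket by a measurable random variable. For an uncountable class, $\E$ may be read as an outer expectation.}
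\[
\Reg(\cG')\coloneqq\E\Big[J-\inf_{g\in\cG'}J^g\Big].
\]
Irrelevant instructions cannot remove the $\sqrt T$ cost of adaptive LQR, so a faster rate needs a condition saying that they matter.

\begin{definition}\label{def:resp}
For $\lambda\in(0,1]$, a predictor $g$ is \emph{$\lambda$-responsive} if $\Cov_t(v_t^g)\succeq\lambda pI$ almost surely for all $t\in[T]$. Let $\cG_\lambda$ be the set of such $g\in\cG$.
\end{definition}

In words, a new instruction moves the input of~\eqref{eq:mpc} in every direction. Corollary~\ref{cor:informative} replaces this condition on the predictor by one on the environment.

\section{NoticeMPC}\label{sec:alg}

\NMPC begins with a warm-up of constant length. It then runs a fine-tuning module, which chooses the inputs, and an identification module, which supplies a plant estimate $\hat M_t$. The lemmas of this section are proved in Appendix~A.

\subsection{Warm-Up}

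As in black-box control~\cite{chen}, a few large inputs give a coarse model.

\begin{lemma}\label{lem:warm}
There are a constant $\rho\in(0,1)$ and a fixed input sequence of constant length, after which the controller can compute closed balls $\cM_0\ni M$ and $\mathcal K\supseteq K(\cM_0)$, with elements of norm at most $C$, such that:
\begin{enumerate}
\item[(a)] On $\cM_0$, the maps $K$, $\Sigma$ and $\rho^{-j}L_j$, $j\ge0$, are bounded by $C$ and are $C$-Lipschitz.
\item[(b)] If afterwards $u_t=-K_tx_t+v_t$ with $K_t\in\mathcal K$ and $\|v_t\|\le b$, then $\|x_t\|\le C(1+b)$ for all $t$.
\end{enumerate}
\end{lemma}

The warm-up contributes at most $C$ to the sum in~\eqref{eq:identity}. We drop those terms and restart the clock at $0$.

\subsection{Fine-Tuning Module}

An \emph{expert} $i=(M',g')$ consists of a point $M'$ of a $1/T$-net of $\cM_0$ and a member $g'$ of the cover. There are at most $NT^C$ experts. At the actual state $x_t$, expert $i$ proposes
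\[
u_t^i\coloneqq-K(M')x_t-\sum_{j\ge0}L_j(M')\hat w^{g'}_{t+j|t}.
\]
Given weights $\mu_t$, the controller applies
\begin{equation}\label{eq:input}
u_t=\bar u_t+\zeta_t,\qquad \bar u_t\coloneqq\sum_i\mu_t(i)u_t^i .
\end{equation}
Here $\zeta_t$ is drawn uniformly from $\{\pm1\}^m$ on \emph{probing} steps and is zero otherwise. Since $\mathcal K$ is convex, Lemma~\ref{lem:warm} bounds all states, inputs and proposals by $C$, whatever the weights are.

The training signal suggested by~\eqref{eq:identity} is $\gamma_t\coloneqq\Sigma(\bar u_t+Kx_t-q_t)$. We estimate it by $\hat\gamma_t\coloneqq\sum_{s=t}^{T-1}\gamma_{t,s}$, where
\[
\gamma_{t,s}\coloneqq\Sigma(\hat M_t)\Big(\mathbf 1\{s=t\}\big(\bar u_t+K(\hat M_t)x_t\big)+L_{s-t}(\hat M_t)\big(x_{s+1}-\hat M_tz_s\big)\Big)
\]
becomes available after step $s$. We always have $\hat M_t\in\cM_0$, so Lemma~\ref{lem:warm} gives
\begin{equation}\label{eq:grad}
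\|\gamma_{t,s}\|\le C\rho^{s-t},\qquad \|\hat\gamma_t-\gamma_t\|\le C\|\hat M_t-M\|.
\end{equation}
Each piece is used as soon as it arrives. Put $\alpha\coloneqq\lambda_{\min}(R)/8$, $a_t^i\coloneqq\bar u_t-u_t^i$ and $\beta_s^i\coloneqq\sum_{t\le s}\rho^{s-t}\|a_t^i\|^2$. Starting from uniform $\mu_0$, we use the exponential weights~\cite{cbl}
\begin{equation}\label{eq:update}
\mu_{s+1}(i)\propto\mu_s(i)e^{\eta r_s^i},\qquad r_s^i\coloneqq\sum_{t\le s}\gamma_{t,s}^\top a_t^i-\alpha(1-\rho)\beta_s^i .
\end{equation}
Define the deviation from the benchmark's rule by $e_t^g\coloneqq\bar u_t+Kx_t-v_t^g$.

\begin{lemma}\label{lem:agg}
If $\eta$ is a small enough constant, then on every sample path and for every $g\in\cG$,
\begin{equation}\label{eq:agg}
\sum_t\hat\gamma_t^\top e_t^g\le\alpha\sum_t\|e_t^g\|^2+C\log(NT).
\end{equation}
\end{lemma}

\subsection{Identification Module}

Take a window of consecutive steps and \emph{instruments} $\xi_t\in\R^m$. Summing over those $t$ for which both $t$ and $t+\nu$ lie in the window, form
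\begin{equation}\label{eq:iv}
Z\coloneqq\sum_t\big[z_t\xi_t^\top\ \cdots\ z_{t+\nu}\xi_t^\top\big],\quad
Y\coloneqq\sum_t\big[x_{t+1}\xi_t^\top\ \cdots\ x_{t+\nu+1}\xi_t^\top\big],\quad
\hat M\coloneqq\operatorname{proj}_{\cM_0}(YZ^\dagger).
\end{equation}
Let $\smin(Z)$ be the $(n+m)$-th singular value of $Z$.

One choice of instrument is the probe $\zeta_t$. The other requires no change to the inputs. Let $\bar u_t(c')$ be the value that $\bar u_t$ would have taken if $c_t$ had been $c'$. This function of $c'$ is $\cF_t$-measurable and known to the controller. The \emph{instruction instrument} is
\begin{equation}\label{eq:placebo}
\xi_t\coloneqq\bar u_t(c_t)-\bar u_t(c_{t+1}).
\end{equation}
The next instruction serves as a placebo. It centers the controller's reaction without any knowledge of the law of the instructions.

\subsection{\NMPC Framework}

Time is divided into epochs $i=0,1,\dots$ of length $2^i$, the last of which may be incomplete. Algorithm~\ref{alg:main} is told whether $h>\nu$. It does not know $p$ or $\lambda$.

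\begin{algorithm}[h]
\caption{\NMPC}\label{alg:main}
Run the warm-up of Lemma~\ref{lem:warm}\;
\For{epochs $i=0,1,\dots$}{
\If{$i\ge1$}{
Compute $(Z,\hat M)$ from epoch $i-1$ by~\eqref{eq:iv}, with the instrument~\eqref{eq:placebo}\;
$S\gets1+\#\{t\text{ in epoch }i-1:c_t\ne\varnothing\}$\;}
\eIf{$h>\nu$, $i\ge1$ and $\smin(Z)^2\ge S\sqrt{2^{i-1}}$}{
\textbf{Listen:} use $\hat M_t=\hat M$ and do not probe in this epoch\;
}{
\textbf{Probe} for the first $\lceil2^{i/2}\rceil$ steps, with $\hat M_t$ the center of $\cM_0$\;
For the remaining steps, use the estimate~\eqref{eq:iv} from that window, with $\xi_t=\zeta_t$\;}
At every step of the epoch, apply~\eqref{eq:input} and update the weights by~\eqref{eq:update}\;
}
\end{algorithm}

The identification cost of epoch $i$ is
\[
\Xi_i\coloneqq\sum_{t\text{ in epoch }i}\big(\|\hat M_t-M\|^2+\|\zeta_t\|^2\big).
\]
Given $\lambda\in(0,1]$, put $\Lambda\coloneqq\lambda^{-2\nu-2}$. For a complete epoch $i\ge1$, let $\mathcal L_i$ be the event that $\sum_t\Cov_t(\bar u_t)$, summed over the first half of the epoch, has an eigenvalue below $\lambda p2^i/8$. On this event the learner has reacted only weakly to the instructions.

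\begin{lemma}\label{lem:epoch}
Every epoch satisfies $\E\Xi_i\le C2^{i/2}$. Moreover, there is a constant $C_1\ge2$ such that, if $h>\nu$, epoch $i$ is complete and $p2^{i/2}\ge C_1\Lambda$, then
\[
\E\Xi_{i+1}\le C\Lambda/p+C\sqrt{2^i\,\Prob(\mathcal L_i)}.
\]
\end{lemma}

\section{Theoretical Guarantee}\label{sec:main}

For $p\in(0,1]$, define
\[
\Rate(p,T)\coloneqq\frac{\log(1+p\sqrt T)}{p}.
\]
By concavity of the logarithm,
\begin{equation}\label{eq:rate}
\log(1+\sqrt T)\le\Rate(p,T)\le\sqrt T,\qquad\min\{\sqrt T,1/p\}\le2\Rate(p,T).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asp:plant}--\ref{asp:class}, for every $h\ge0$ and $p\in[0,1]$, \NMPC satisfies
\[
\Reg(\cG)\le C\big(\log N+\sqrt T\big).
\]
If $h>\nu$ and $p>0$, it also satisfies, for every $\lambda\in(0,1]$ with $\cG_\lambda$ nonempty,
\[
\Reg(\cG_\lambda)\le C\big(\log N+\lambda^{-2\nu-2}\,\Rate(p,T)\big).
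\]
\end{theorem}

\begin{proof}
Apply~\eqref{eq:identity} to the learner and to the benchmark. All signals are bounded and $\|\zeta_t\|\in\{0,\sqrt m\}$, so
\[
J-J^g\le C+\sum_t\Big(2\gamma_t^\top e_t^g-\|e_t^g\|_\Sigma^2+C\|\zeta_t\|^2\Big).
\]
By~\eqref{eq:grad},
\[
2(\gamma_t-\hat\gamma_t)^\top e_t^g\le2\alpha\|e_t^g\|^2+C\|\hat M_t-M\|^2 .
\]
Lemma~\ref{lem:agg} and $\Sigma\succeq8\alpha I$ now give, for all $g\in\cG$,
\begin{equation}\label{eq:master}
J-J^g\le C\log(NT)+C\sum_i\Xi_i-4\alpha\sum_t\|e_t^g\|^2 .
\end{equation}
Dropping the last term and using $\E\Xi_i\le C2^{i/2}$ proves the first bound.

For the second bound we use the last term to pay for the events $\mathcal L_i$. We first pass to conditional expectations. Let $b$ be a constant bound on $X_t\coloneqq\|e_t^g\|^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\E\exp\Big(b^{-1}\sum_t\big(\tfrac12\E_tX_t-X_t\big)\Big)\le1 .
\]
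Sum this over the $N$ members of the cover and apply Jensen's inequality. Replacing $g$ by its representative changes each $X_t$ by at most $C/T$. Hence there is a random variable $\Omega$ with $\E\Omega\le C\log(NT)$ such that, for all $g\in\cG$,
\begin{equation}\label{eq:master2}
J-J^g\le\Omega+C\sum_i\Xi_i-2\alpha\sum_t\E_t\|e_t^g\|^2 .
\end{equation}

Let $g\in\cG_\lambda$. Since $v_t^g=\bar u_t+Kx_t-e_t^g$ and $x_t$ is $\cF_t$-measurable,
\[
\lambda pI\preceq\Cov_t(v_t^g)\preceq2\Cov_t(\bar u_t)+2\,\E_t\|e_t^g\|^2\,I .
\]
Sum over the first half of epoch $i$. On $\mathcal L_i$, evaluating at an eigenvector with small eigenvalue shows that this half-epoch contributes at least $\lambda p2^i/8$ to $\sum_t\E_t\|e_t^g\|^2$.

Call a complete epoch $i$ \emph{late} if $p2^{i/2}\ge C_1\Lambda$, and put $y_i\coloneqq2^i\Prob(\mathcal L_i)$. By the first part of Lemma~\ref{lem:epoch}, the epochs that do not follow a late epoch have total expected identification cost at most $C\min\{\sqrt T,\Lambda/p\}$. The second part and~\eqref{eq:master2} then give
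\[
\Reg(\cG_\lambda)\le C\log(NT)+C\min\Big\{\sqrt T,\frac\Lambda p\Big\}+\sum_{i\text{ late}}\Big(\frac{C\Lambda}p+C\sqrt{y_i}-\frac{\alpha\lambda p}4y_i\Big).
\]
Maximizing over $y_i\ge0$ bounds each summand by $C\Lambda/p+C/(\lambda p)\le C\Lambda/p$. Late epochs satisfy $p^{-2}\le2^i\le T$, so there are at most $C\log(1+p\sqrt T)$ of them. The inequalities~\eqref{eq:rate} finish the proof.
\end{proof}

The next theorem, proved in Appendix~B, shows that neither the rates nor the condition $h>\nu$ can be improved.

\begin{theorem}\label{thm:lower}
Suppose that the interior of $\cM$ contains a plant $M_\circ=[A\ B]$ with controllability index $\nu$, invertible $A$ and full-column-rank $B$. Fix $h\ge0$. There are positive constants $c,\lambda,N_0,T_0$, depending only on $(\cM,M_\circ,Q,R,W,h)$, with the following property. For all $T\ge T_0$, $p\in(0,1]$ and $N_0\le N\le2^T$, there is a class $\cG$ of at most $N$ predictors such that every controller has
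\[
\Reg(\cG_\lambda)\ge
\begin{cases}
c\big(\log N+\Rate(p,T)\big)&\text{if }h>\nu,\\[2pt]
c\big(\log N+\sqrt T\big)&\text{if }h\le\nu,
\end{cases}
\]
for some plant in $\cM$ and some environment with frequency $p$ and notice $h$ in which $\cG_\lambda=\cG$.
\end{theorem}

The controllability index cannot increase under a small perturbation. Both theorems therefore apply to every small enough closed ball around any controllable plant with invertible $A$ and full-column-rank $B$. For fixed small $\lambda$, they determine the minimax regret up to a factor independent of $N$, $p$ and $T$.

We give two corollaries, proved in Appendix~C. The first gives the fast rate against \emph{every} predictor when the instructions are informative.

\begin{corollary}\label{cor:informative}
Under Assumptions~\ref{asp:plant}--\ref{asp:class}, let $h>\nu$, $p>0$, and let $\mathcal C$ be finite. Suppose that
\[
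w_t=w_t^\circ+\sum_{j=h}^t\phi_j(c_{t-j}),
\]
where $w^\circ$ depends only on $\omega$ and the maps $\phi_j$ are unknown and bounded by $W$. Suppose also that $\Cov\big(\sum_{j\ge h}L_j\phi_j(c_0)\big)\succeq\lambda pI$ for some $\lambda\in(0,1]$. Then \NMPC, run on a class built from $\cG$ and $\mathcal C$, satisfies
\[
\E[J-J^g]\le C\big(\log N+|\mathcal C|\log T+\lambda^{-2\nu-2}\Rate(p,T)\big)\qquad\text{for every }g\in\cG .
\]
\end{corollary}

The update~\eqref{eq:update} enumerates the experts. For affine modules, the case analyzed in~\cite{wu}, a preconditioned gradient step can replace it.

\begin{corollary}\label{cor:affine}
Let Assumptions~\ref{asp:plant} and~\ref{asp:env} hold. Let $\cG$ consist of the predictors $\hat w_{t+j|t}=G_{t,j}\binom1\theta$ for $j<k\le T$, with $\theta\in\Theta\subset\R^d$ and $G_{t,j}$ computed from $(o_{0:t},c_{0:t})$. Let $\Theta$ and the $G_{t,j}$ be bounded, and let $C$ depend on these bounds. There is a variant of \NMPC that satisfies both bounds of Theorem~\ref{thm:upper} with $kd\log^2T$ in place of $\log N$. Per step, it needs only matrix operations and one projection onto a product of balls in dimension $O(mnkd)$. Per epoch, it solves at most two Riccati equations.
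\end{corollary}

For $k=O(\log T)$ and fixed $d$, the first of these bounds is $O(\sqrt T)$. For controllable plants, and in expectation, this improves on the rate in~\cite{wu} without knowledge of the plant.

\section{Application: Robot Tracking}

We illustrate the theorems on the robot of~\cite{wu}; no simulation is involved. Its dynamics are two sampled double integrators,
\[
A=\begin{bmatrix}I_2&0.2I_2\\0&I_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.2I_2\end{bmatrix}.
\]
Here $A$ is invertible, $B$ has full column rank, and the controllability index is $2$. Take any $Q,R\succ0$ and a small ball of plants around $[A\ B]$. Fix $N\ge N_0$ and a small $\lambda$.

Suppose that wind warnings arrive with a fixed probability per step. If they come at least three steps ahead, the minimax regret against responsive predictors is $\Theta(\log T)$. If only two steps are guaranteed, it is $\Theta(\sqrt T)$. Warnings also help when they are rare. With three steps of notice and $T^b$ warnings in expectation, the minimax regret is $\Theta(T^{1-b}\log T)$ for $1/2<b\le1$, and $\Theta(\sqrt T)$ for $b\le1/2$.

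\section{Conclusion}

An instruction given early enough does two jobs: it forecasts a disturbance, and the controller's reaction to it identifies the plant. For linear quadratic control with i.i.d.\ instructions and responsive benchmarks, we have found how early is enough and how the regret depends on the frequency of instructions. The result needs neither a stochastic model of the disturbances nor a correct predictor.

Several questions remain. Our constants can be exponential in the dimension, and we do not claim that the dependence on $\lambda$ is optimal. The algorithm for general classes is not computationally efficient. Dependent instruction streams, constraints and nonlinear plants are not covered.

\section*{Appendix A: Proofs of Lemmas~\ref{lem:warm}--\ref{lem:epoch}}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
By~\eqref{eq:dare} and compactness, there is $\rho_0<1$ such that, for every $M\in\cM$, the matrix $F$ contracts the norm $\|\cdot\|_P$ by the factor $\rho_0$. Fix $\rho_0<\rho_1<\rho<1$. By uniform continuity, we can choose $r_1>0$ and then $r_0>0$ so that the following hold for all $M\in\cM$:
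\begin{itemize}
\item if $\|K'-K\|\le3r_1$, then $A-BK'$ contracts $\|\cdot\|_P$ by $\rho_1$;
\item if $\|M'-M\|\le2r_0$, then $M'$ is controllable, $\|K(M')-K\|\le r_1$, and $F(M')$ contracts $\|\cdot\|_P$ by $\rho_1$.
\end{itemize}
Suppose we have an estimate $\tilde M$ within $r_0$ of $M$. Let $\cM_0$ be the ball of radius $r_0$ around $\tilde M$, and let $\mathcal K$ be the ball of radius $2r_1$ around $K(\tilde M)$. Then $K(\cM_0)\subseteq\mathcal K$, and all of $\mathcal K$ lies within $3r_1$ of $K$. This gives (b). Part (a) follows from smoothness and the bound $\|F(M')^j-F(M'')^j\|\le Cj\rho_1^{j-1}\|M'-M''\|$ on $\cM_0$.

To obtain $\tilde M$, fix a finite input sequence whose block Hankel matrix of depth $n+1$ has full row rank. By~\cite[Corollary~2]{willems}, for every controllable plant the resulting disturbance-free vectors $z_t$ span $\R^{n+m}$. By compactness, the matrix with these columns has $\smin\ge c$ on $\cM$. Apply this sequence multiplied by a number $b$. By linearity, the actual matrix has $\smin\ge cb-C$. The least-squares estimate of $M$ then has error at most $C/(cb-C)$, which is below $r_0$ for a large constant $b$.
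\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Write $\langle\cdot\rangle_s$ for the average over experts under $\mu_s$. The numbers $\beta_s^i$ are bounded, so~\eqref{eq:grad} and Cauchy--Schwarz give $|r_s^i|\le C(\beta_s^i)^{1/2}\le C$. Take $\eta$ small enough that $\eta|r_s^i|\le1$. Then
\[
|\mu_{j+1}(i)-\mu_j(i)|\le e^2\eta\,\mu_j(i)\big(|r_j^i|+\langle|r_j|\rangle_j\big).
\]
For $t\le j$ we have $\|a_t^i\|\le\rho^{-(j-t)/2}(\beta_j^i)^{1/2}$, and therefore
\[
\|\langle a_t\rangle_{j+1}-\langle a_t\rangle_j\|\le C\eta\,\rho^{-(j-t)/2}\langle\beta_j\rangle_j .
\]
Since $\langle a_t\rangle_t=0$, telescoping gives
\[
\sum_s\sum_{t\le s}\gamma_{t,s}^\top\langle a_t\rangle_s
\le C\eta\sum_j\langle\beta_j\rangle_j\sum_{t\le j}\sum_{s>j}\rho^{s-j}\rho^{(j-t)/2}
\le C\eta\sum_j\langle\beta_j\rangle_j .
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\log\big\langle e^{\eta\sum_sr_s}\big\rangle_0=\sum_s\log\langle e^{\eta r_s}\rangle_s\le\big(C\eta^2-\alpha(1-\rho)\eta\big)\sum_s\langle\beta_s\rangle_s\le0
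\]
for a small constant $\eta$. Thus $\sum_sr_s^i\le C\log(NT)$ for every expert $i$. Since $(1-\rho)\sum_s\beta_s^i\le\sum_t\|a_t^i\|^2$, this is~\eqref{eq:agg} with $a_t^i$ in place of $e_t^g$. Finally, the expert nearest to $(M,g)$ has $\|a_t^i-e_t^g\|\le C/T$ for all $t$.
\end{proof}

For Lemma~\ref{lem:epoch} we need a bound on the estimator~\eqref{eq:iv}. By~\eqref{eq:sys},
\[
D\coloneqq Y-MZ=\sum_t\big[w_t\xi_t^\top\ \cdots\ w_{t+\nu}\xi_t^\top\big].
\]
Projection onto $\cM_0$ is nonexpansive, so whenever $\smin(Z)>0$,
\begin{equation}\label{eq:err}
\|\hat M-M\|\le\|D\|/\smin(Z).
\end{equation}
Let $\bar Z$ be obtained from $Z$ by applying $\E_t$ to its $t$-th summand. Put $U_j\coloneqq\sum_t\E_t[u_{t+j}\xi_t^\top]$, with the same range of $t$.

\begin{lemma}\label{lem:iv}
Consider a window of length $\tau$. Either let it be a probing window with $\xi_t=\zeta_t$, and put $\bar p=1$; or let $h>\nu$, let $\xi_t$ be as in~\eqref{eq:placebo}, and put $\bar p=p$. Conditionally on the $\sigma$-field at the start of the window,
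\[
\E\|D\|^2+\E\|Z-\bar Z\|^2\le C\bar p\tau .
\]
The matrix $\E_t[u_t\xi_t^\top]$ equals $I$ in the first case and $\Cov_t(\bar u_t)$ in the second. If $U_0\succeq\kappa\bar p\tau I$ with $\kappa\in(0,1]$, then $\smin(\bar Z)\ge c\kappa^{\nu+1}\bar p\tau$.
\end{lemma}

\begin{proof}
We may assume $\bar p>0$. In both cases $\xi_t$ is bounded, $\E_t\xi_t=0$, and $\Prob(\xi_t\ne0\mid\cF_t)\le2\bar p$. The formula for $\E_t[u_t\xi_t^\top]$ holds because $c_t$, $c_{t+1}$ and $\zeta_t$ are independent given $\cF_t$. We also have
\begin{equation}\label{eq:excl}
\E_t[x_t\xi_t^\top]=0,\qquad\E_t[w_{t+j}\xi_t^\top]=0\quad(0\le j\le\nu).
\end{equation}
For probes, the second identity holds because the disturbances do not depend on the coins. For~\eqref{eq:placebo}, it holds because $h>\nu$ makes $w_{t:t+\nu}$ $\cF_t$-measurable.

The $t$-th summands of $D$ and of $Z-\bar Z$ thus have zero mean given $\cF_t$. They are $\cF_{t+\nu+1}$-measurable and have conditional second moment at most $C\bar p$. They form martingale differences along each residue class modulo $\nu+1$, which proves the first claim.

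Put $X_j\coloneqq\sum_t\E_t[x_{t+j}\xi_t^\top]$. By~\eqref{eq:excl}, $X_0=0$ and $X_{j+1}=AX_j+BU_j$. Hence
\[
\bar Z=\begin{bmatrix}0&B&AB&\cdots&A^{\nu-1}B\\ I&0&0&\cdots&0\end{bmatrix}
\begin{bmatrix}U_0&U_1&\cdots&U_\nu\\&U_0&\cdots&U_{\nu-1}\\&&\ddots&\vdots\\&&&U_0\end{bmatrix}.
\]
The first factor has $\smin\ge c$, by the definition of $\nu$ and compactness. Since $\|U_j\|\le C\bar p\tau$, the second factor is $\operatorname{diag}(U_0,\dots,U_0)(I+\mathcal N)$ with $\mathcal N^{\nu+1}=0$ and $\|\mathcal N\|\le C/\kappa$. Its inverse therefore has norm at most $C\kappa^{-\nu-1}/(\bar p\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
\emph{Probing epochs.} A probing window of length $\ell\ge2\nu$ has $U_0\succeq\ell I/2$. By Lemma~\ref{lem:iv} and Chebyshev's inequality, $\smin(Z)\ge c\ell$ except with conditional probability $C/\ell$. Since $\cM_0$ is bounded, \eqref{eq:err} gives a conditional mean squared error of at most $C/\ell$. The same bound is trivial for $\ell<2\nu$. Given the past, a probing epoch $i$ therefore has expected identification cost at most $C2^{i/2}$. This settles epoch $0$ and the case $h\le\nu$.

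\emph{Arbitrary epochs.} Let $h>\nu$ and $\tau=2^i$, and let $Z,D,S$ be computed from epoch $i$ with the instrument~\eqref{eq:placebo}. Put $\Upsilon\coloneqq\|D\|^2/S$. If epoch $i+1$ listens, then the test in Algorithm~\ref{alg:main} and~\eqref{eq:err} give $\Xi_{i+1}\le2\sqrt\tau\,\Upsilon$.

We claim that $\E\Upsilon^2\le C$. Put $\bar S\coloneqq\E S=1+p\tau$. At most $2S$ instruments are nonzero, so $\|D\|\le CS$. Burkholder's inequality on each residue class gives $\E\|D\|^4\le C\E S^2\le C\bar S^2$. On the event $S\ge\bar S/2$ we have $\Upsilon^2\le4\|D\|^4/\bar S^2$. Its complement has probability at most $e^{-p\tau/8}$ by the Chernoff bound, and there $\Upsilon^2\le C\bar S^2$. The claim follows.

Combining the two kinds of epoch, every event $\mathcal E$ that is measurable at the start of epoch $i+1$ satisfies
\begin{equation}\label{eq:any}
\E[\Xi_{i+1}\mathbf 1_{\mathcal E}]\le C\sqrt\tau\,\E[(1+\Upsilon)\mathbf 1_{\mathcal E}]\le C\sqrt{\tau\,\Prob(\mathcal E)} .
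\end{equation}
Taking $\mathcal E$ to be the whole space proves the first assertion.

\emph{Late epochs.} Suppose that $p\sqrt\tau\ge C_1\Lambda$. For large $C_1$, this implies $\tau\ge2\nu$ and $p\tau\ge1$. Outside $\mathcal L_i$ we then have $U_0\succeq\lambda p\tau I/8$. Lemma~\ref{lem:iv} gives $\smin(\bar Z)\ge2c_2\Lambda^{-1/2}p\tau$ there, for a constant $c_2$. Define
\[
\mathcal E\coloneqq\mathcal L_i\cup\big\{\|Z-\bar Z\|>c_2\Lambda^{-1/2}p\tau\big\}\cup\{S>3p\tau\}.
\]
By Chebyshev's inequality, $\Prob(\mathcal E)\le\Prob(\mathcal L_i)+C\Lambda/(p\tau)$. Outside $\mathcal E$, provided that $C_1\ge3/c_2^2$,
\[
\smin(Z)^2\ge c_2^2p^2\tau^2/\Lambda\ge3p\tau^{3/2}\ge S\sqrt\tau .
\]
So epoch $i+1$ listens, and~\eqref{eq:err} gives
\[
\E[\Xi_{i+1}\mathbf 1_{\mathcal E^c}]\le\frac{2\tau\Lambda\,\E\|D\|^2}{c_2^2p^2\tau^2}\le\frac{C\Lambda}p .
\]
Adding~\eqref{eq:any} and using $\sqrt{\Lambda/p}\le\Lambda/p$ completes the proof.
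\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:lower}}

We give three constructions. They force regret $c\log N-C$, $c\,\Rate(p,T)-C$ and, when $h\le\nu$, $c\sqrt T-C$. By~\eqref{eq:rate}, $\Rate(p,T)\to\infty$ uniformly in $p$, so the largest of these bounds proves the theorem for large $T$. In each construction the instance is drawn at random and we bound the average regret. Constants may now depend on $M_\circ$ and $h$. Unless stated otherwise, $A,B,P,K,F,L_j$ refer to $M_\circ$.

There is no context $o_t$. Identify $\varnothing$ with $0\in\R^n$. Let $c_t$ be uniform on $\{\pm1\}^n$ with probability $p$ and zero otherwise, and put $c_t=0$ for $t<0$. Let $\chi_t$ be i.i.d.\ with density $f(y)=\prod_{l=1}^n\cos^2(\pi y_l/2)$ on $[-1,1]^n$. This density is continuously differentiable on $\R^n$ and has Fisher information $\pi^2I$.

The amplitude $\sigma\le1$ and the perturbation size $\delta\le1$ below are small enough that all plants lie in $\cM$ and all disturbances and forecasts have norm at most $W$. For each predictor we use, $v_t^g$ is affine in $c_t$ with coefficient $-\sigma(L_h+O(\delta))$. The matrix $F=(I+BR^{-1}B^\top P)^{-1}A$ is invertible, so $L_h$ has full row rank. Since $\Cov(c_t)=pI$, all these predictors are $\lambda$-responsive for a constant $\lambda$ when $\delta$ is small.

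We use one consequence of~\eqref{eq:identity}, in which $K$ and $q_t$ belong to the plant that was drawn. Let $\bar q_t$ be the conditional mean of $q_t$ given any $\sigma$-field that determines the plant, $x_t$, $u_t$ and $v_t^g$. Replacing $q_t$ by $\bar q_t$ in~\eqref{eq:identity} does not change $\E[J-J^g]$. Hence, for any random vectors $v_t$,
\begin{equation}\label{eq:reduce}
\E[J-J^g]\ge c\sum_t\E\|u_t+Kx_t-v_t\|^2-C\sum_t\E\big(\|v_t-\bar q_t\|^2+\|v_t^g-\bar q_t\|^2\big).
\end{equation}

\paragraph{Step 1: the term $\log N$}
Use the plant $M_\circ$ and a unit vector $b$ with $L_0b\ne0$. Let $w_t=\sigma c_{t-h}+\sigma\varsigma_tb$, where the $\varsigma_t$ are independent signs for $t<\lfloor\log_2N\rfloor$ and zero afterwards. For each sign pattern $\varsigma$, the class contains the predictor $\E[w_{t+j}\mid\varsigma,c_{0:t}]$. Let $g$ be the one with the true pattern. Conditioning on $\varsigma$, $c_{0:t}$ and the coins gives $\|v_t^g-\bar q_t\|\le C\rho^{T-t}$. The vector $u_t+Kx_t$ does not depend on $\varsigma_t$, while $v_t^g$ contains the term $-\sigma\varsigma_tL_0b$. So~\eqref{eq:reduce} with $v_t=v_t^g$ gives regret at least $c\sigma^2\lfloor\log_2N\rfloor-C$.

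\paragraph{Step 2: an information inequality}
The other two constructions use the van Trees method~\cite{gill}, following its use for regret bounds in~\cite{keskin,ziemann}. Draw $\epsilon\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi\epsilon/2\delta)$. The plant $M_\epsilon$ and the disturbances $w^\epsilon$ will be affine in $\epsilon$, and $M_\epsilon=M_\circ$ at $\epsilon=0$. A subscript $\epsilon$ refers to $M_\epsilon$, and a dot denotes $\partial/\partial\epsilon$ with the observed history held fixed. For small $\delta$, the matrices $L_j(M_\epsilon)$ and their first two derivatives are $O(\rho^j)$, as in Lemma~\ref{lem:warm}.

Let $g^\epsilon$ be the predictor $\E[w_{t+j}^\epsilon\mid c_{0:t}]$, computed for fixed $\epsilon$, and let $v_t^\epsilon$ be its feedforward term~\eqref{eq:mpc} for $M_\epsilon$. Define
\[
u_t^\epsilon\coloneqq-K_\epsilon x_t+v_t^\epsilon,\qquad e_t\coloneqq u_t-u_t^\epsilon,\qquad\Delta\coloneqq\sum_t\E\|e_t\|^2 .
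\]
We may assume $\Delta<\infty$, since otherwise~\eqref{eq:reduce} gives infinite regret. The state differs from that of MPC with $g^\epsilon$ by $\tilde x_t\coloneqq\sum_{s<t}F_\epsilon^{t-1-s}B_\epsilon e_s$. Thus
\begin{equation}\label{eq:state}
\|x_t\|\le C+\|\tilde x_t\|,\qquad\sum_t\E\|\tilde x_t\|^2\le C\Delta .
\end{equation}

In both constructions $x_{t+1}=\mathsf m_t(\epsilon)+\sigma\chi_t$, where $\mathsf m_t$ is a smooth function determined by the observed history. Given the instructions and coins, the joint density of $(\epsilon,x_{1:t})$ is the prior times $\prod_{s<t}\sigma^{-n}f((x_{s+1}-\mathsf m_s(\epsilon))/\sigma)$. It is continuously differentiable in $\epsilon$ and vanishes at $\epsilon=\pm\delta$. Its logarithmic derivative $\mathsf s_t$ is a sum of orthogonal terms, so
\[
I_t\coloneqq\E\,\mathsf s_t^2=\pi^2\Big(\delta^{-2}+\sigma^{-2}\sum_{s<t}\E\|\dot{\mathsf m}_s\|^2\Big)\ge1 .
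\]
Let $\psi_t$ be a unit vector determined by the observed history. Integration by parts in $\epsilon$ gives
\[
\E[\psi_t^\top\dot u_t^\epsilon]=\E[\psi_t^\top e_t\,\mathsf s_t]\le\sqrt{I_t\,\E\|e_t\|^2}.
\]
Suppose that, for some $c_0>0$ and all $t$ in a set $\mathcal T$,
\begin{equation}\label{eq:sens}
\E[\psi_t^\top\dot u_t^\epsilon]\ge c_0-C\,\E\|\tilde x_t\| .
\end{equation}
Then $c_0^2/I_t\le2\E\|e_t\|^2+C\E\|\tilde x_t\|^2$ on $\mathcal T$. Summing and using~\eqref{eq:state} gives
\begin{equation}\label{eq:vt}
\Delta\ge c\,c_0^2\sum_{t\in\mathcal T}1/I_t .
\end{equation}

\paragraph{Step 3: the term $\Rate(p,T)$, for any notice}
Fix $\sigma$; in this step constants may depend on it. Take the perturbation of~\cite{naive} in the form
\[
M_\epsilon=[A+\epsilon BK\ \ (1+\epsilon)B],\qquad w_t^\epsilon=\sigma c_{t-h}+\sigma\chi_t .
\]
The predictor $g^\epsilon$ does not depend on $\epsilon$, so the class has a single element.

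The gain $K$ gives the closed loop $F$ on every $M_\epsilon$. Hence $P_\epsilon\preceq P$, and $\dot P_0=0$. Differentiating $RK_\epsilon=B_\epsilon^\top P_\epsilon F_\epsilon$ at $0$ gives $\Sigma\dot K_0=B^\top PF\ne0$. Let $\psi_t$ be the direction of $\dot u_t^0=-\dot K_0x_t+\dot v_t^0$. For $t\ge1$, this vector is the sum of the symmetric term $-\sigma\dot K_0\chi_{t-1}$ and a term independent of it, so $\E\|\dot u_t^0\|\ge\sigma\E\|\dot K_0\chi_0\|$. Also $\|\dot u_t^\epsilon-\dot u_t^0\|\le C\delta(1+\|\tilde x_t\|)$. Thus~\eqref{eq:sens} holds for $1\le t<T$ with a constant $c_0$, whenever $\delta$ is at most a small constant $\delta_0$.

Put $p_*\coloneqq\max\{p,T^{-1/2}\}$ and $\delta\coloneqq\delta_0\sqrt{p_*}$. We have
\[
\dot{\mathsf m}_t=B(u_t+Kx_t)=B\big(e_t+(K-K_\epsilon)x_t+v_t^\epsilon\big),\qquad\E\|v_t^\epsilon\|^2\le Cp .
\]
Therefore $I_t\le C(1/p_*+\Delta+p_*t)$. Write $y\coloneqq p_*\Delta$ and $X\coloneqq p_*\sqrt T\ge1$. Comparing the sum in~\eqref{eq:vt} with an integral yields
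\[
y\ge c\log\Big(1+\frac{X^2}{2(2+y)}\Big).
\]
If $y\le X$, the right side is at least $c\log(1+X/6)$. In either case $y\ge c\log(1+X)$, and so $\Delta\ge c\,\Rate(p_*,T)\ge c\,\Rate(p,T)$. Conditioning on $\epsilon$, $c_{0:t}$, $\chi_{0:t-1}$ and the coins gives $\|v_t^\epsilon-\bar q_t\|\le C\rho^{T-t}$. By~\eqref{eq:reduce}, the regret is at least $c\,\Rate(p,T)-C$.

\paragraph{Step 4: the term $\sqrt T$, for $h\le\nu$}
An environment with notice $\nu$ also has every shorter notice, so take $h=\nu$. In this step $c$, $c_0$ and $C$ do not depend on $\sigma$. We change the plant and cancel the change along the benchmark's trajectory by altering the disturbance.

The span of the columns of $B,FB,\dots,F^jB$ equals that of $B,AB,\dots,A^jB$. So there is a unit vector $a$ with
\begin{equation}\label{eq:a}
a^\top F^jB=0\qquad(0\le j\le\nu-2).
\end{equation}
We claim that $a^\top(I-F)^{-1}B\ne0$. Otherwise $b^\top\coloneqq a^\top(I-F)^{-1}$ satisfies $b^\top B=0$ and $b^\top F^{j+1}B=b^\top F^jB-a^\top F^jB$. Then $b^\top F^jB=0$ for all $j\le\nu-1$. This forces $b=0$, a contradiction.

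\emph{The instances.} Define
\[
\bar x\coloneqq\kappa Q^{-1}(I-A^\top)a,\qquad\bar u\coloneqq-\kappa R^{-1}B^\top a,\qquad\bar w\coloneqq\bar x-A\bar x-B\bar u,
\]
with a constant $\kappa>0$ such that $\|\bar w\|\le W/2$. Let $w_t^0\coloneqq\bar w+\sigma c_{t-\nu}+\sigma\chi_t$. Let $x^0$ be the trajectory of MPC with $g^0$, so that $x^0_0=0$ and $x_{t+1}^0=Fx_t^0+Bv_t^0+w_t^0$ for all $t\ge0$. Set
\[
M_\epsilon\coloneqq[A+\epsilon aa^\top\ \ B],\qquad w_t^\epsilon\coloneqq w_t^0-\epsilon aa^\top x_t^0 .
\]
By~\eqref{eq:a}, the number $a^\top x_t^0$ involves $v_s^0$ only for $s\le t-\nu$. Hence $w^\epsilon$ has notice $\nu$, with $\omega=(\chi_t)_t$.

\emph{Information.} Put $d_t\coloneqq u_t-u_t^0$, which is observed, and $y_t\coloneqq x_t-x_t^0$. Then $y_0=0$ and
\[
y_{t+1}=(F+\epsilon aa^\top)y_t+Bd_t,\qquad
\mathsf m_t(\epsilon)=Ax_t+Bu_t+\bar w+\sigma c_{t-\nu}+\epsilon aa^\top y_t .
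\]
The recursion expresses $y_t$ through $\epsilon$ and the observed history. For small $\delta$, both $y$ and $\dot y$ are outputs of uniformly stable filters driven by $d$. Hence $\sum_t\|\dot{\mathsf m}_t\|^2\le C\sum_t\|d_t\|^2$. Since $\|d_t\|\le\|e_t\|+C\delta(1+\|\tilde x_t\|)$,
\begin{equation}\label{eq:info}
I_t\le C\big(\delta^{-2}+\sigma^{-2}(\Delta+\delta^2T)\big).
\end{equation}

\emph{Sensitivity.} The pair $(\bar x,\bar u)$ is an equilibrium of $M_\epsilon$ under the constant disturbance $\bar w_\epsilon\coloneqq\bar w-\epsilon aa^\top\bar x$. Let
\[
\mathsf u(\epsilon)\coloneqq-K_\epsilon\bar x-\sum_{j\ge0}L_j(M_\epsilon)\bar w_\epsilon
\]
be the MPC input at $\bar x$ for this constant forecast. The equilibrium equation and~\eqref{eq:dare} give
\[
\Sigma_\epsilon\big(\bar u-\mathsf u(\epsilon)\big)=R\bar u+B^\top(I-F_\epsilon^\top)^{-1}\big(Q\bar x-K_\epsilon^\top R\bar u\big).
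\]
By construction, $Q\bar x-K_\epsilon^\top R\bar u=\kappa(I-F_\epsilon^\top)a+\kappa\epsilon a$. Therefore
\[
\mathsf u(\epsilon)=\bar u-\kappa\epsilon\,\Sigma_\epsilon^{-1}B^\top(I-F_\epsilon^\top)^{-1}a .
\]
In particular $\mathsf u(0)=\bar u$, and $\dot{\mathsf u}(0)\ne0$ by the claim above.

Since $\mathsf u(0)=\bar u$, we have $x_t^0=\bar x+O(\sigma+\rho^t)$. The forecasts of $g^\epsilon$ at time $t$ and their derivatives are thus within $C(\sigma+\rho^t)$ of $\bar w_\epsilon$ and its derivative. The benchmark state $x_t-\tilde x_t$ is within $C\delta$ of $x_t^0$. It follows that
\[
\|\dot u_t^\epsilon-\dot{\mathsf u}(0)\|\le C\big(\sigma+\delta+\rho^t+\|\tilde x_t\|\big).
\]
Let $\psi_t$ be the direction of $\dot{\mathsf u}(0)$. For small $\sigma,\delta$ and large $T$, inequality~\eqref{eq:sens} holds for $T/2\le t<T$ with $c_0=\|\dot{\mathsf u}(0)\|/2$.

\emph{Conclusion.} Choose $\delta^2=\sigma/\sqrt T$. If $\Delta\le\sigma\sqrt T$, then~\eqref{eq:info} gives $I_t\le C\sqrt T/\sigma$, and~\eqref{eq:vt} gives $\Delta\ge c\sigma\sqrt T$. So $\Delta\ge c\sigma\sqrt T$ in all cases.

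Let $\cG$ consist of the predictors $g^{\epsilon'}$ with $\epsilon'$ in a grid of mesh at most $\sigma\delta$ in $[-\delta,\delta]$. It has at most $N_0\coloneqq\lceil2/\sigma\rceil+1$ elements. Let $g$ correspond to the grid point nearest to $\epsilon$, so that $\|v_t^g-v_t^\epsilon\|\le C\sigma\delta$. Condition on $\epsilon$, $c_{0:t}$, $\chi_{0:t-1}$ and the coins. The past noise enters future disturbances only through $\epsilon aa^\top x^0$, so $\|v_t^\epsilon-\bar q_t\|\le C(\sigma\delta+\rho^{T-t})$. By~\eqref{eq:reduce} with $v_t=v_t^\epsilon$,
\[
\E[J-J^g]\ge c\sigma\sqrt T-C\sigma^3\sqrt T-C .
\]
Taking $\sigma$ to be a small enough constant completes the proof. \qed

\section*{Appendix C: Proofs of Corollaries~\ref{cor:informative} and~\ref{cor:affine}}

\begin{proof}[Proof of Corollary~\ref{cor:informative}]
Take $g\in\cG$, a probability vector on $\mathcal C$, and a table $y:\mathcal C\to\R^n$ bounded by a large constant. Form a new predictor by averaging the forecasts of $g$ over the newest instruction under that probability vector, and then adding $y(c_t)$ to $\hat w_{t|t}$. These predictors have a cover of accuracy $2/T$ whose size has logarithm at most $\log N+C|\mathcal C|\log T$. Run \NMPC on this class. The accuracy $2/T$ and the larger bound on the forecasts change only the constants in Theorem~\ref{thm:upper}.

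Given $g$, let $\tilde g$ use the true law of the instructions and the table
\[
y\coloneqq P^{-1}\sum_{j\ge h}(F^\top)^jP\big(\phi_j-\E\phi_j(c_0)\big).
\]
Then $v_t^{\tilde g}=\E_tv_t^g-L_0y(c_t)$, so $\tilde g$ is $\lambda$-responsive by hypothesis. The form of the disturbances gives
\[
\E[q_t\mid\cF_t,c_t]-\E_tq_t=-L_0y(c_t)+O(\rho^{T-t}).
\]
For $v\in\{v_t^g,v_t^{\tilde g}\}$, split $v-q_t$ into three orthogonal parts: its mean given $\cF_t$, the increment from also conditioning on $c_t$, and the remainder. The first and third parts are the same for $g$ and $\tilde g$. The second is $O(\rho^{T-t})$ for $\tilde g$. By~\eqref{eq:identity}, $\E J^{\tilde g}\le\E J^g+C$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
The class has a cover with $\log N\le Cd\log T$. The proofs of Theorem~\ref{thm:upper} and Lemma~\ref{lem:epoch} use three properties of the fine-tuning module. The function $\bar u_t(\cdot)$ is known and $\cF_t$-measurable; it has the form in Lemma~\ref{lem:warm}(b) with a constant $b$; and~\eqref{eq:agg} holds. We provide these properties, with $Ckd\log^2T$ as the last term of~\eqref{eq:agg}, by a delayed version of the online Newton updates in~\cite{ons,simchowitz}.

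For $\vartheta=(K',Y_0,\dots,Y_{k-1})$, define the linear map
\[
\Phi_t\vartheta\coloneqq-K'x_t-\sum_{j<k}Y_j\operatorname{vec}(G_{t,j}).
\]
Let $\mathcal V$ be the product of $\mathcal K$ and the balls $\|Y_j\|\le C\rho^j$. For a predictor $g$ with parameter $\theta$, the point $\vartheta^g$ with $K'=K$ and $Y_j=\binom1\theta^{\!\top}\otimes L_j$ lies in $\mathcal V$, and $\Phi_t\vartheta^g=-Kx_t+v_t^g$. Play $\bar u_t=\Phi_t\vartheta_t$ with $\vartheta_t\in\mathcal V$, so that $e_t^g=\Phi_t(\vartheta_t-\vartheta^g)$.

Let $H\coloneqq\lceil\log_{1/\rho}T\rceil$, and let $\tilde\gamma_t$ be the sum of the pieces $\gamma_{t,s}$ with $s<t+H$. It differs from $\hat\gamma_t$ by at most $C/T$. Choose $\vartheta_0,\dots,\vartheta_{H-1}\in\mathcal V$ arbitrarily, put $V_t=I$ for $t<0$, and update
\[
V_t=V_{t-H}+\Phi_t^\top\Phi_t,\qquad
\vartheta_{t+H}=\operatorname*{arg\,min}_{\vartheta\in\mathcal V}\Big\|\vartheta-\vartheta_t+\tfrac1{2\alpha}V_t^{-1}\Phi_t^\top\tilde\gamma_t\Big\|_{V_t}.
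\]
The first two properties hold by construction. Nonexpansiveness of the projection gives
\[
\tilde\gamma_t^\top e_t^g\le\alpha\|e_t^g\|^2+\alpha\|\vartheta_t-\vartheta^g\|_{V_{t-H}}^2-\alpha\|\vartheta_{t+H}-\vartheta^g\|_{V_t}^2+C\operatorname{tr}\big(V_t^{-1}\Phi_t^\top\Phi_t\big).
\]
The trace is at most $\log\det V_t-\log\det V_{t-H}$. Along each of the $H$ residue classes, the last three terms therefore telescope to at most $C+Ckd\log(1+CkT)$. Summing over the classes gives the third property.
\end{proof}

\end{document}
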